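# The Accuracy–Robustness Trade-off over All Classifiers for Two Gaussians with Different Means and Covariances under ℓp Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification of two nondegenerate Gaussian classes with infinite data. We assume that the Bayes classifier is not constant, which is automatic for distinct balanced classes. If the means differ and the covariance matrices differ, we prove that no measurable classifier is optimal for both accuracy and adversarial robustness. This holds in every dimension, for every ℓp attack and at every positive radius. Moreover, giving up a small amount $t$ of accuracy buys at least $c\sqrt t$ of robustness, where $c>0$ depends on the instance, and the exponent $1/2$ cannot be improved in general. For classes with different means, we deduce a complete criterion for the trade-off under ℓp attacks. When the mean difference is a nonzero vector in the range of the covariance difference, the result extends to every attack norm, except possibly at one value of the prior. Two examples show that neither the condition on the means nor the range condition can be removed.

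## 1. Introduction

Classifiers trained to resist adversarial examples usually lose accuracy on clean inputs. The loss may come from scarce data, from a restricted family of classifiers, or from the data distribution itself. Gaussian models allow these causes to be separated.

The paper *Towards Understanding the Trade-off Between Accuracy and Adversarial Robustness*, cited below as [TU], rules out the first cause. It considers balanced classes $N(\mu_1,\sigma_1^2I)$ and $N(\mu_2,\sigma_2^2I)$ with $\mu_1\ne\mu_2$ and $\sigma_1\ne\sigma_2$. Its main theorem states that the most accurate hyperplane differs from the most ℓp-robust one, and that weighted objectives select hyperplanes in between. The Bayes boundary in that model is a sphere, so the second cause remains possible.

We remove the restrictions to linear classifiers, spherical covariances and balanced classes. For two nondegenerate Gaussians with a nonconstant Bayes classifier, our results are as follows.

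- If the means differ and the covariances differ, the trade-off holds over all measurable classifiers, for every ℓp attack and every radius (Theorem 1). Together with the known solution for a common covariance, this decides every ℓp instance with different means (Corollary 2).
- If $0\ne\mu_1-\mu_2\in\operatorname{range}(\Sigma_1-\Sigma_2)$, the trade-off holds for every norm and all but at most one prior. In the model of [TU] there is no exceptional prior (Theorem 3).
- In both theorems, a small accuracy loss $t$ buys a robustness gain of order at least $\sqrt t$. This order is exact in the model of [TU] under ℓ2 attacks (Proposition 4).
- Different covariances alone do not force a trade-off. For suitable priors it can disappear under an ℓ2 attack when the means agree, and under a specially built norm when they differ (Proposition 5).

## 2. Related Work

Tsipras et al. (2018) construct a distribution on which accuracy and robustness conflict. Nakkiran (2019) shows that a conflict can also be an artifact of using simple classifiers. For this reason we optimize over all classifiers.

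Bhagoji et al. (2019) find the optimal robust classifier for balanced Gaussians with a common covariance and any norm. Dobriban et al. (2020) show that class imbalance creates a trade-off over all classifiers. Mousavi Hosseini et al. (2021) give a necessary and sufficient condition for the trade-off with balanced classes and ℓ∞ attacks. These are the results closest to ours. They concern a common covariance, for which the optimal boundaries are flat. The common-covariance part of Corollary 2 is essentially due to these authors.

For different variances, Pydi and Jog (2020) solve the robust problem on the real line. Richardson and Weiss (2021) study the vulnerability of the Bayes classifier when covariances differ, which does not decide whether another classifier is more robust. We know of no earlier published result that decides this for general covariances in dimension above one.

García Trillos and Murray (2022) derive a first-order condition for smooth optimal boundaries under small Euclidean attacks. Our equation (6) is a version of their condition, and Lemma 8 is a form that needs neither a smooth norm nor a small radius. Morris et al. (2026) bound from above the distance between robust and Bayes classifiers at small radii. Our question is whether the two can coincide, at any radius. The optimality proofs in our two examples use the transport method of Bhagoji et al., Pydi and Jog, and García Trillos and Murray.

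## 3. A Trade-off over All Classifiers

### 3.1. Different Means and Covariances Lead to Different Optimal Classifiers

Class $i\in\{1,2\}$ has prior $\pi_i>0$ and law $N(\mu_i,\Sigma_i)$ on $\mathbb R^d$, with $\Sigma_i$ positive definite. Let $\rho_i$ be $\pi_i$ times the density of class $i$, and put
$$q=\log(\rho_1/\rho_2),\qquad \Delta=\mu_1-\mu_2 .$$
The Bayes classifier $f^*$ outputs 1 where $q>0$ and 2 elsewhere.

**Standing assumption.** The polynomial $q$ takes both signs. This always holds for distinct Gaussians with $\pi_1=\pi_2$. Without it, a constant classifier minimizes both of the errors below.

A classifier is any Borel map $f:\mathbb R^d\to\{1,2\}$. We write $(X,Y)$ for a labelled sample.

**Definition 1 (Standard Error).** $\beta(f)=\mathbb P[f(X)\ne Y]$, and $\beta^*=\inf_f\beta(f)=\beta(f^*)$.

**Definition 2 (Robust Error).** For an attack norm $\|\cdot\|$ and a radius $\varepsilon>0$,
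$$\tilde\beta(f)=\mathbb P\big[\exists x':\ \|x'-X\|<\varepsilon,\ f(x')\ne Y\big],\qquad \tilde\beta^*=\inf_f\tilde\beta(f).$$
The *frontier* is $B(t)=\inf\{\tilde\beta(f):\beta(f)\le\beta^*+t\}$.

**Theorem 1.** *Suppose that $\mu_1\ne\mu_2$, $\Sigma_1\ne\Sigma_2$, and $q$ takes both signs. For every ℓp attack with $1\le p\le\infty$ and every $\varepsilon>0$, there are constants $\gamma,c,t_0>0$, depending on the instance, such that:*

1. *Every classifier $f$ has $\beta(f)\ge\beta^*+\gamma$ or $\tilde\beta(f)\ge\tilde\beta^*+\gamma$.*
2. *$B(0)=\tilde\beta(f^*)$, and $B(t)\le B(0)-c\sqrt t$ for $0<t\le t_0$.*
3. *For every $\lambda\in(0,\infty)$, no minimizer of $\beta$ minimizes $\beta+\lambda\tilde\beta$. If $f_\lambda$ minimizes $\beta+\lambda\tilde\beta$ and $\tilde f$ minimizes $\tilde\beta$, then*
$$\beta^*<\beta(f_\lambda)\le\beta(\tilde f),\qquad \tilde\beta^*\le\tilde\beta(f_\lambda)<\tilde\beta(f^*).$$

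The proof is in Appendix A.1–A.5. It does not compute the optimal robust classifier. It shows that some small displacement of the Bayes boundary lowers $\tilde\beta$ to first order, while raising $\beta$ only to second order.

Part 3 replaces the statement in [TU] that intermediate optima lie between the two extremes. That paper also asserts that its optimal hyperplanes are parallel. We do not extend this assertion, because it can fail for $p\ne2$. Let $p'$ be the conjugate exponent. After the offset is optimized, the most robust unit normal $w$ in that model maximizes $w\cdot(\mu_2-\mu_1)-2\varepsilon\|w\|_{p'}$. For $p=\infty$, $\varepsilon=1/2$ and $\mu_2-\mu_1=(3,1)$, the maximizer is $(1,0)$.

**Corollary 2.** *Suppose that $\mu_1\neq\mu_2$ and $q$ takes both signs. Under an ℓp attack of radius $\varepsilon>0$, some classifier minimizes both $\beta$ and $\tilde\beta$ if and only if*
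$$\Sigma_1=\Sigma_2=:\Sigma,\qquad \pi_1=\pi_2,\qquad 2\varepsilon\le\|\Delta\|_p,\qquad \Delta\cdot\Sigma^{-1}\Delta=\|\Delta\|_p\,\|\Sigma^{-1}\Delta\|_{p'} .$$

The proof is in Appendix A.6.

### 3.2. Arbitrary Attack Norms

When the Bayes boundary has a center of symmetry, the shape of the attack ball hardly matters.

**Theorem 3.** *Suppose that $q$ takes both signs and $0\ne\Delta=(\Sigma_1-\Sigma_2)v$ for some vector $v$. Fix any attack norm and any $\varepsilon>0$. The conclusions of Theorem 1 hold if at least one of the following is true:*

*(a) $\Sigma_1-\Sigma_2$ is positive or negative semidefinite;*

*(b) the unit ball of the norm is strictly convex or is a polytope;*

*(c) $2\log(\pi_1/\pi_2)\ne\log(\det\Sigma_1/\det\Sigma_2)+v\cdot\Delta$.*

The proof is in Appendix A.1–A.4. The vector $v$ exists whenever $\Sigma_1-\Sigma_2$ is invertible. Condition (c) excludes a single prior, and condition (a) covers the model of [TU].

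## 4. The Limits of the Trade-off

### 4.1. The Rate of Exchange

The numerical studies in [TU] suggest that a small loss of accuracy can buy a large gain in robustness. Part 2 of Theorem 1 proves that the ratio of gain to loss tends to infinity as the loss tends to zero. Its exponent is sharp.

**Proposition 4.** *Let $\Sigma_i=\sigma_i^2I$ with $\sigma_1\ne\sigma_2$, let $\mu_1\ne\mu_2$, and let $q$ take both signs. Under an ℓ2 attack of any fixed radius, $B(0)-B(t)=\Theta(\sqrt t)$ as $t\downarrow0$.*

### 4.2. Case Studies without a Trade-off

**Proposition 5.** *In each of the following planar settings there are priors for which $q$ takes both signs and $f^*$ minimizes both $\beta$ and $\tilde\beta$.*

*(a) $\mu_1=\mu_2$, $\Sigma_1=\frac23I$ and $\Sigma_2=2I$, under an ℓ2 attack of any sufficiently small radius. The priors depend on the radius.*

*(b) $\Delta=(0,1)$, $\Sigma_1=\operatorname{diag}(\frac23,1)$ and $\Sigma_2=\operatorname{diag}(2,1)$, under a suitable norm with $\varepsilon=1$.*

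By (a), the hypothesis $\mu_1\ne\mu_2$ is needed. By (b), Theorem 1 does not extend to all norms, and the range condition cannot be dropped from Theorem 3. Both propositions are proved in Appendix B.

## 5. Conclusion

For Gaussian classes with different means, different covariances and a nonconstant Bayes classifier, the trade-off under ℓp attacks is a property of the distribution. Neither more data nor a richer family of classifiers removes it.

Our constants are not explicit. They may be very small, since for unbounded boundaries we work far out in the tails. Three questions remain open: useful estimates of $\gamma$, a full criterion for equal means, and the single prior left out of Theorem 3 when (a) and (b) both fail.

## References

[TU] *Towards Understanding the Trade-off Between Accuracy and Adversarial Robustness.*

Bhagoji, A. N., Cullina, D., and Mittal, P. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019. arXiv:1909.12272.

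Danskin, J. M. *The Theory of Max-Min.* Springer, 1967.

Dobriban, E., Hassani, H., Hong, D., and Robey, A. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161, 2020.

García Trillos, N. and Murray, R. Adversarial classification: necessary conditions and geometric flows. JMLR, 2022. arXiv:2011.10797.

Kryvonos, L. and Langharst, D. Weighted Minkowski's existence theorem and projection bodies. arXiv:2111.10923, 2021.

Moré, J. J. and Sorensen, D. C. Computing a trust region step. SIAM J. Sci. Stat. Comput., 1983.

Morris, R., Murray, R., and Stinson, K. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.

Mousavi Hosseini, A., Abouei, A. M., and Rohban, M. H. The interplay between distribution parameters and the accuracy-robustness tradeoff in classification. arXiv:2107.00247, 2021.

Nakkiran, P. Adversarial robustness may be at odds with simplicity. arXiv:1901.00532, 2019.

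Pydi, M. S. and Jog, V. Adversarial risk via optimal transport and optimal couplings. ICML, 2020. arXiv:1912.02794.

Richardson, E. and Weiss, Y. A Bayes-optimal view on adversarial examples. JMLR, 2021.

Tsipras, D., Santurkar, S., Engstrom, L., Turner, A., and Madry, A. Robustness may be at odds with accuracy. arXiv:1805.12152, 2018.

## A. Proofs for the Trade-off over All Classifiers

Write $|\cdot|$ for the Euclidean norm and $\rho_i(S)=\int_S\rho_i$. Let $K$ be the closed attack ball centered at 0, let $K^\circ$ be its interior, and let $h(n)=\max_{k\in K}n\cdot k$. With $E_i(f)=\{z: f=i\text{ on }z+K^\circ\}$, we have
$$\tilde\beta(f)=1-\rho_1(E_1(f))-\rho_2(E_2(f)),\qquad \beta(f)-\beta^*=\int_{f\ne f^*}|\rho_1-\rho_2|. \tag{1}$$
A quadratic that takes both signs has no local extremum of value zero. The sets $E_i:=E_i(f^*)$ are therefore
$$E_1=\{z:q\ge0\text{ on }z+K\},\qquad E_2=\{z:q\le0\text{ on }z+K\}.$$

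### A.1. Reductions

Call $f^*$ *improvable* if there are $c>0$ and classifiers $f_t$, for small $t>0$, with $\beta(f_t)=\beta^*+O(t^2)$ and $\tilde\beta(f_t)\le\tilde\beta(f^*)-ct$.

**Lemma 6.** *Every minimizer of $\beta$ has robust error at least $\tilde\beta(f^*)$. If $f^*$ is improvable, all conclusions of Theorem 1 hold.*

*Proof.* Suppose $\beta(f_n)\to\beta^*$. If $z\notin E_1$, then $(z+K^\circ)\cap\{q<0\}$ is a nonempty open set. By (1), for all large $n$ the classifier $f_n$ equals 2 somewhere on this set, so $z\notin E_1(f_n)$. The same argument applies to $E_2$. Fatou's lemma gives
$$\liminf_n\tilde\beta(f_n)\ge\tilde\beta(f^*).$$
A constant sequence gives the first assertion.

If $f^*$ is improvable, then $\tilde\beta^*<\tilde\beta(f^*)$. Hence no sequence approaches both infima, which is part 1. Part 2 follows by reparametrizing $t$. For part 3, the classifier $f_t$ with small $t$ has a smaller weighted error than $f^*$. Every minimizer $f_\lambda$ thus has $\tilde\beta(f_\lambda)<\tilde\beta(f^*)$, and so $\beta(f_\lambda)>\beta^*$. Comparing $f_\lambda$ with $\tilde f$ gives $\beta(f_\lambda)\le\beta(\tilde f)$. ∎

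**Removing irrelevant directions.** Let $L$ be the subspace of directions along which $q$ is invariant. Choose a linear surjection $M:\mathbb R^d\to\mathbb R^m$ with kernel $L$, and write $q=\bar q\circ M$.

Integrate $\rho_1=e^q\rho_2$ over the fibers of $M$. This shows that the image Gaussians have log ratio $\bar q$, and that the conditional law of $X$ given $MX$ is the same in both classes. Its mean is an affine function $\ell$ of $MX$, so $\mu_i=\ell(M\mu_i)$. The image means are therefore still different.

A classifier $\bar f$ on $\mathbb R^m$ with attack ball $MK$ has the same two errors as $\bar f\circ M$. It thus suffices to prove improvability on $\mathbb R^m$. If $K$ is a polytope, so is $MK$. Strict convexity is also preserved, since it is equivalent to differentiability of the support function away from 0. From now on $q,\rho_i,K,h$ refer to the reduced problem.

**Normal forms.** Choose linear coordinates in which the two inverse covariances average to $I$. For some vector $g$,
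$$\log\rho_{1,2}(x)=\text{const}-\tfrac12|x|^2+g\cdot x\pm\tfrac12q(x). \tag{2}$$
Let $Q$ be the Hessian of $q$, and let $Z=\{q=0\}$. Expanding (2) gives, for all $x$ and $\delta$,
$$\log\frac{\rho_1(x+\delta)}{\rho_2(x-\delta)}=q(x)+2\delta\cdot(g-x)+\tfrac12\delta\cdot Q\delta. \tag{3}$$
Translations and orthogonal maps preserve the form (2). If $\Sigma_1\ne\Sigma_2$, then $Q\ne0$ and there are two cases.

- *Central case: $Q$ is invertible.* After a translation, $q(x)=q_0+\frac12x\cdot Qx$. Here $g\ne0$, since otherwise both means would be zero.
- *Paraboloid case: $Q$ is singular.* No invariant direction remains, so the linear part of $q$ is injective on $\ker Q$, and $\ker Q$ is a line. After a Euclidean isometry, $q(y,\tau)=a(\tau-\frac12y\cdot Hy)$ on $\mathbb R^{m-1}\times\mathbb R$, with $m\ge2$, $a>0$ and $H$ symmetric and invertible.

Under the hypothesis of Theorem 3, the point $\mu_1-\Sigma_1v=\mu_2-\Sigma_2v$ is a critical point of the original $q$. We are then in the central case, and
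$$2q_0=2\log(\pi_1/\pi_2)-\log(\det\Sigma_1/\det\Sigma_2)-v\cdot\Delta .$$
Condition (a) makes $Q$ definite, and condition (c) says that $q_0\ne0$.

**In A.2–A.5 we assume that $f^*$ is not improvable and derive a contradiction.** The assumption is used as follows. Suppose that $\beta(f_t)=\beta^*+O(t^2)$ and $\tilde\beta(f_t)\le G(t)$ for small $t$ of both signs, where $G(0)=\tilde\beta(f^*)$ and $G'(0)$ exists. Then $G'(0)=0$. By (1), the condition on $\beta$ holds whenever a bounded part of $Z$ is displaced by $O(|t|)$.

### A.2. Ellipsoids

Let $Q$ be definite and $K$ arbitrary. After exchanging the labels if necessary, $A=\{q\ge0\}$ is a solid ellipsoid centered at 0. The sets $C=E_1$ and $D=A+K$ are compact, convex and symmetric.

Write $h_S$ for the support function of $S$. For a function $u$ on the unit sphere, put $[u]=\{x:n\cdot x\le u(n)\text{ for all unit }n\}$. We use the weighted form of Aleksandrov's variational formula (Kryvonos and Langharst, 2021, Lemma 2.7). If $S$ is a convex body with 0 in its interior, $\rho$ is a continuous density and $\varphi$ is continuous on the sphere, then
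$$\frac{d}{dt}\Big|_{t=0}\rho([h_S+t\varphi])=\int_{\partial S}\varphi(n(z))\rho(z)\,d\mathcal H^{m-1}(z),$$
where $n(z)$ is the outer unit normal. For $m=1$ this is the fundamental theorem of calculus.

Let $f_t$ equal 1 exactly on $[h_A+t\varphi]$. This set lies between two dilates $(1\pm O(|t|))A$, so $\beta(f_t)=\beta^*+O(t^2)$.

If $C$ has empty interior, take $\varphi=-1$. Then $\tilde\beta(f_t)\le\pi_1+\rho_2([h_D-t])$. This bound equals $\tilde\beta(f^*)$ at $t=0$ and has negative derivative, a contradiction.

Otherwise, the relations $h_C+h\le h_A$ and $h_D=h_A+h$ give
$$\tilde\beta(f_t)\le\pi_1-\rho_1([h_C+t\varphi])+\rho_2([h_D+t\varphi]),$$
with equality at $t=0$. Hence, for every continuous $\varphi$,
$$\int_{\partial C}\varphi(n)\rho_1=\int_{\partial D}\varphi(n)\rho_2=:I_\varphi .$$
Apply this to $\varphi(-n)$ and substitute $z\mapsto-z$. Since $\rho_i(-z)=e^{-2g\cdot z}\rho_i(z)$, we obtain
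$$\int_{\partial C}\varphi(n)e^{-2g\cdot z}\rho_1=\int_{\partial D}\varphi(n)e^{-2g\cdot z}\rho_2. \tag{4}$$

Because $A$ is smooth, the normal map of $D$ is single-valued, continuous and onto. Also $h_D(g)>h_C(g)$. So the normals on the compact set $\{z\in\partial D:g\cdot z\le h_C(g)\}$ form a compact set that omits $g/|g|$. Choose $\varphi\ge0$ that vanishes on these normals and is positive at $g/|g|$. Then $I_\varphi>0$. The left side of (4) is at least $e^{-2h_C(g)}I_\varphi$, and the right side is strictly smaller. This is a contradiction.

### A.3. A Balance Condition on Unbounded Boundaries

Let $m\ge2$ and $r=\max_{k\in K}|k|$. For $x\in Z$, let $F(x)$ be the set of maximizers of $\nabla q(x)\cdot k$ over $k\in K$.

A *chart* at $x_0=(y_0,\tau_0)\in Z$ consists of orthonormal coordinates $(y,\tau)$ and a smooth function $\psi$ on $\{|y-y_0|\le5r\}$, with $\psi(y_0)=\tau_0$, such that:

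- $\nabla q\ne0$ on the graph of $\psi$;
- $q(y,\tau)$ has the sign of $\tau-\psi(y)$ whenever $|y-y_0|\le5r$ and $\min\psi-3r\le\tau\le\max\psi+3r$.

A paraboloid has a chart at every point, in its given coordinates. In the central case there is a chart with $|\nabla\psi|\le1$ at every sufficiently distant $x_0\in Z$. To see this, take the $\tau$-axis along $\nabla q(x_0)$. The norm $|\nabla q(x_0)|$ tends to infinity, while $\nabla q$ varies by $O(1)$ within distance $20r$ of $x_0$.

For $|y-y_0|<4r$, define the Lipschitz functions
$$\psi_1(y)=\max_{k\in K}\,[\psi(y-k_y)+k_\tau],\qquad \psi_2(y)=\min_{k\in K}\,[\psi(y+k_y)-k_\tau],$$
and put $z_i(y)=(y,\psi_i(y))$. In the range $\min\psi-2r\le\tau\le\max\psi+2r$, the set $E_1$ is $\{\tau\ge\psi_1(y)\}$ and $E_2$ is $\{\tau\le\psi_2(y)\}$.

An optimizer $k$ gives a *contact point* $x\in Z$, namely $z_1(y)-k$ or $z_2(y)+k$. This point minimizes $q$ on $z_1(y)+K$, or maximizes $q$ on $z_2(y)+K$. In both cases first-order optimality gives $k\in F(x)$.

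Fix an open set $U\subset\{|y-y_0|<3r\}$ and assume:

**(H)** Either $\nabla\psi$ is injective, or $F(x)$ is a single point for every $x$ on the graph over $U$.

**Lemma 7.** *For almost every $y$, if some contact point of $\psi_i(y)$ lies over $U$, then the optimizer is unique.*

*Proof.* By Rademacher's theorem, $\psi_i$ is differentiable almost everywhere. At such a $y$, each optimizer gives a translate of $\psi$ that touches $\psi_i$ from one side. So $\nabla\psi$ equals $\nabla\psi_i(y)$ at every contact point. Under the first alternative in (H), the contact points coincide. Under the second, they have the same unit normal, hence the same set $F$, which is a single point. ∎

Let $G_i$ be the set of $y$ for which the optimizer is unique and its contact point $X_i(y)$ lies over $U$. This set is Borel, and $X_i$ is continuous on it. After removing a null set, we may take $G_i$ to be σ-compact. Let $\nu_i$ be the image under $X_i$ of Lebesgue measure on $G_i$.

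**Lemma 8.** *There are a Borel set $S\subset Z$ and a Borel map $\delta$ on $S$ with $\delta(x)\in F(x)$, both determined by $q$, $K$, the chart and $U$, with the following property. If $f^*$ is not improvable, then $\nu_1,\nu_2$ are concentrated on $S$ and*
$$d\nu_2=\exp\!\big(2\delta\cdot(g-x)+\tfrac12\delta\cdot Q\delta\big)\,d\nu_1. \tag{5}$$

*Proof.* Put $S=X_1(G_1)\cap X_2(G_2)$. Suppose $x=X_1(y)=X_2(y')$, with optimizers $k$ and $k'$. The point
$$x+k-k'=z_1(y)-k'=z_2(y')+k$$
has $q\ge0$ because $z_1(y)\in E_1$. It has $q\le0$ because $z_2(y')\in E_2$. It therefore lies on $Z$, so $k'$ is also an optimizer for $\psi_1(y)$, and $k'=k$. This holds for every such pair $y,y'$, so the common optimizer depends only on $x$. Call it $\delta(x)$. Its graph is σ-compact, so $\delta$ is Borel.

Let $\varphi$ be continuous with compact support in $U$. Obtain $f_t$ from $f^*$ by moving the boundary from the graph of $\psi$ to the graph of $\psi+t\varphi$. Let $\psi_i^t$ be the corresponding maximum and minimum. For small $|t|$,
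$$\tilde\beta(f_t)-\tilde\beta(f^*)=\int_{|y-y_0|<4r}\Big[\int_{\psi_1(y)}^{\psi_1^t(y)}\rho_1\,d\tau-\int_{\psi_2(y)}^{\psi_2^t(y)}\rho_2\,d\tau\Big]dy .$$
By Danskin's theorem, the two one-sided derivatives of $\psi_i^t(y)$ at $t=0$ are the largest and smallest values of $\varphi$ at the contact points. Here we regard $\varphi$ as a function on the graph. By Lemma 7, both derivatives equal $\varphi(X_i(y))\mathbf 1_{G_i}(y)$ for almost every $y$. Since $|\psi_i^t-\psi_i|\le|t|\max|\varphi|$, we may differentiate under the integral. The derivative must vanish, so
$$\int_{G_1}\varphi(X_1)\rho_1(z_1)\,dy=\int_{G_2}\varphi(X_2)\rho_2(z_2)\,dy .$$
As $\varphi$ is arbitrary, the two weighted image measures agree. Both are therefore concentrated on $S$. The weights are positive, so the same is true of $\nu_1$ and $\nu_2$. The equality now reads $\rho_1(x+\delta)\,d\nu_1=\rho_2(x-\delta)\,d\nu_2$, and (3) gives (5). ∎

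**Lemma 9.** *Suppose there is a chart at $x_0$. Suppose that for $x\in Z$ near $x_0$ we have $F(x)=\{\delta(x)\}$, where $\delta$ is $C^1$, the matrix $T=\partial\delta_y/\partial y$ has operator norm less than 1, and*
$$\nabla q(x)\cdot(\delta-k)\ge\tfrac12\,|(\delta-k)\cdot Q(\delta-k)|\qquad\text{for all }k\in K.$$
*If $f^*$ is not improvable, then on $Z$ near $x_0$,*
$$\log\frac{\det(I+T)}{\det(I-T)}+2\delta\cdot(g-x)+\tfrac12\delta\cdot Q\delta=0. \tag{6}$$

*Proof.* The inequality gives $q(x+\delta-k)\ge0\ge q(x-\delta+k)$ for all $k\in K$. Thus $x+\delta\in E_1$ and $x-\delta\in E_2$. For $x=(y,\psi(y))$, it follows that $z_1(y+\delta_y)=x+\delta$ and $z_2(y-\delta_y)=x-\delta$, both with contact point $x$.

Take $U$ to be a small ball about $y_0$. The maps $y\mapsto y\pm\delta_y$ are diffeomorphisms of $U$ onto $G_1$ and $G_2$, up to null sets. Hence $d\nu_1=\det(I+T)\,dy$ and $d\nu_2=\det(I-T)\,dy$. Equation (5) and continuity give (6). ∎

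### A.4. Hyperboloids and Cones

Let $Q$ be invertible and indefinite. We first select a direction at infinity. The argument is the secular-equation argument from trust-region methods (Moré and Sorensen, 1983).

**Lemma 10.** *There are $w\ne0$ and $\theta\in\mathbb R$ with $w\cdot Qw=0$ and $Qw=\theta w+g$.*

*Proof.* Let $\theta_-$ be the largest negative eigenvalue of $Q$ and $\theta_+$ the smallest positive one. For $\theta\in(\theta_-,\theta_+)$, put $w_\theta=(Q-\theta I)^{-1}g$. If $w_\theta\cdot Qw_\theta$ vanishes for some $\theta$, we are done.

Suppose it is always positive. Then $g$ is orthogonal to the $\theta_-$-eigenspace, since otherwise the expression would tend to $-\infty$ as $\theta\downarrow\theta_-$. So $w_\theta$ has a limit $w'$ that is orthogonal to this eigenspace and satisfies $(Q-\theta_-I)w'=g$ and $w'\cdot Qw'\ge0$. Adding a suitable multiple of a $\theta_-$-eigenvector makes the quadratic form vanish. If the expression is always negative, use $\theta_+$ instead. In every case $w\ne0$ because $g\ne0$. ∎

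**Case 1: $q_0\ne0$, or $K$ is strictly convex.** Condition (H) holds in every chart. For strictly convex $K$ this is clear. If $q_0\ne0$, two points of $Z$ with the same unit normal satisfy $x=sx'$ with $s>0$, and $q(x)=q(x')=0$ forces $s=1$.

Take $w$ from Lemma 10. For large $R$, the equation $q(Rw+sQw)=0$ has a solution $s=O(1/R)$. Take a chart at this point, and let $U$ be the full ball of radius $3r$. By Lemma 7, each $G_i$ contains almost all of the concentric ball of radius $2r$, and it lies in the ball of radius $4r$. The total masses of $\nu_1$ and $\nu_2$ are therefore positive, and their ratio lies in $[2^{1-m},2^{m-1}]$.

The reflected densities $\rho_i(-x)$ have the same $q$, with $g$ replaced by $-g$. Since $K$ is symmetric, their Bayes classifier is not improvable either. Thus (5) holds for both $g$ and $-g$, with the same $\nu_i$ and $\delta$. It follows that
$$g\cdot\delta(x)=0\qquad\nu_1\text{-almost everywhere}.$$

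Over $U$ we have $x=Rw+O(1)$ and $\nabla q(x)=RQw+O(1)$. Since $\delta\in F(x)$, this gives $\delta\cdot Qw=h(Qw)+O(1/R)$. Combining these facts with Lemma 10,
$$\theta\,\delta\cdot w=h(Qw)+O(1/R)\qquad\nu_1\text{-almost everywhere}.$$
As $h(Qw)>0$, we must have $\theta\ne0$. The exponent in (5) is then $-2Rh(Qw)/\theta+O(1)$, uniformly in $x$. For large $R$ this contradicts the bound on the ratio of the masses.

**Case 2: $q_0=0$, $m\ge3$, and $K$ is a polytope.** No nonempty open piece of the hypersurface $Z\setminus\{0\}$ lies in an affine hyperplane. On such a piece $Qx$ would be parallel to a fixed vector, which would confine the piece to a line. We can therefore choose $w\in Z\setminus\{0\}$ outside the finitely many hyperplanes $\{w:Qw\cdot(k-k')=0\}$, where $k\ne k'$ are vertices of $K$.

A single vertex $\delta$ then maximizes $Qw\cdot k$. For some $c>0$, the inequality $Qw\cdot(\delta-k)\ge c|\delta-k|$ holds at every vertex, hence on all of $K$ by convexity. For large $R$, Lemma 9 applies near $Rw$ with this constant $\delta$ and $T=0$. By (6), $\delta\cdot x$ is constant on an open piece of $Z$. Since $\delta\ne0$, this is impossible.

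**Case 3: $q_0=0$ and $m=2$.** Change linear coordinates so that $q=x_1x_2$. Then
$$\log\rho_{1,2}=\text{const}-a_1x_1^2-a_2x_2^2+\alpha x_1x_2+g\cdot x\pm\tfrac12q$$
for a new vector $g\ne0$. With $e_j=\max_{k\in K}k_j$,
$$E_1=\pm\{x_1\ge e_1,\ x_2\ge e_2\},\qquad E_2=\pm\{x_1\ge e_1,\ x_2\le-e_2\}.$$
Move the boundary half-line $\{x_1>0,\ x_2=0\}$ to height $t$. By (1) and Gaussian decay, $\beta$ increases by $O(t^2)$. The two left quadrants above remain robustly classified. So do the two right quadrants after translation by $(0,t)$. The first-order condition is
$$\int_{e_1}^\infty\rho_1(s,e_2)\,ds=\int_{e_1}^\infty\rho_2(s,-e_2)\,ds .$$
The ratio of the integrands is $\exp(2e_2(\alpha s+g_2))$, so $\alpha s+g_2=0$ for some $s>0$. Reflection through the origin gives $\alpha s'-g_2=0$ for some $s'>0$. Hence $\alpha=g_2=0$. Exchanging the coordinates gives $g_1=0$, a contradiction.

Together with A.2 and Lemma 6, these cases prove Theorem 3. They also prove the central case of Theorem 1, because every ℓp ball is strictly convex or a polytope.

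### A.5. Paraboloids

Now $q=a(\tau-\frac12y\cdot Hy)$, and $K$ is a linear image of an ℓp ball. Write normal vectors as $(\eta,s)\in\mathbb R^{m-1}\times\mathbb R$, and put
$$h_0(\eta)=h(\eta,0),\qquad \kappa(\eta)=\eta\cdot H^{-1}\eta .$$
We will compare condition (6) at the two ends of a parabola lying in $Z$.

**Step 1: choice of a direction $\eta_0$.** If $p\in\{1,\infty\}$, then $K$ is a polytope. Choose $\eta_0\neq0$ so that all maximizers of $\eta_0\cdot k_y$ over $K$ have the same component $k_y$. Near $(\eta_0,0)$, the function $h$ is then linear on each side of $\{s=0\}$.

If $1<p<\infty$, then $h_0$ is $C^1$ away from 0. Maximize $|\kappa|$ on $\{h_0=1\}$. At a maximizer $\kappa\ne0$, and the Lagrange condition with Euler's identity gives $H^{-1}\eta=\kappa\nabla h_0$. Hence $\nabla h_0\cdot H\nabla h_0=1/\kappa$ there. By continuity, on a nonempty open set of $\eta$,
$$\kappa\Lambda>0,\qquad\text{where }\Lambda=\tfrac a2\,\nabla h_0\cdot H\nabla h_0 . \tag{7}$$
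For some linear forms $\ell_j$ and constants $c_j$, we have $h(\eta,s)^{p'}=\sum_j|\ell_j(\eta)+c_js|^{p'}$. Choose $\eta_0$ satisfying (7) at which no nonzero form $\ell_j$ vanishes. Near $(\eta_0,0)$,
$$h(\eta,s)=\big(N(\eta,s)+b|s|^{p'}\big)^{1/p'}, \tag{8}$$
where $N$ is positive and real analytic, and $b\ge0$. If $p'=2$, we absorb $bs^2$ into $N$ and take $b=0$.

For every $p$, the function $h$ is smooth near $(\eta_0,0)$ off $\{s=0\}$, and its second derivatives in $\eta$ are bounded there.

**Step 2: Lemma 9 applies far away.** For $\eta$ near $\eta_0$ and small $s\ne0$, consider
$$x=\Big(-\frac{H^{-1}\eta}{s},\ \frac{\kappa(\eta)}{2s^2}\Big)\in Z,\qquad\text{at which}\qquad \nabla q(x)=\frac as\,(\eta,s).$$
For fixed $s$, these points fill an open piece of $Z$. We have $F(x)=\{\delta\}$ with $\delta=\operatorname{sgn}(s)\nabla h(\eta,s)$. Since $\eta=-sHy$, the matrix $T$ is $O(|s|)$.

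For $k\in K$ and small $\xi$, the bound on second derivatives gives
$$k\cdot(\eta+\xi,s)\le h(\eta+\xi,s)\le(\eta,s)\cdot\nabla h+\xi\cdot\nabla_\eta h+C|\xi|^2 .$$
Take $\xi$ to be a fixed small positive multiple of $k_y-\nabla_\eta h$. This gives $(\eta,s)\cdot(\nabla h-k)\ge c|\nabla_\eta h-k_y|^2$, with $c>0$ independent of $\eta,s,k$. Applying it to $\operatorname{sgn}(s)k$, we get
$$\nabla q(x)\cdot(\delta-k)\ge\frac{ac}{|s|}\,|\delta_y-k_y|^2 .$$
The quadratic form of $Q$ involves only the $y$-coordinates. So Lemma 9 applies, and (6) holds, for all small $s\ne0$.

If $K$ is a polytope, then $\delta$ is constant for fixed $s$. Equation (6) then places an open piece of the paraboloid in a hyperplane, which is impossible.

**Step 3: the two ends, for $1<p<\infty$.** Fix $\eta=\eta_0$ and define
$$\Psi(s)=2\nabla h\cdot(x-g)=\frac{\kappa\,\partial_sh}{s^2}-\frac{2H^{-1}\eta\cdot\nabla_\eta h}{s}-2g\cdot\nabla h .$$
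As $s\to0$ from either side, $T\to0$ and $\frac12\delta\cdot Q\delta\to-\Lambda$. So (6) gives $\operatorname{sgn}(s)\Psi(s)\to-\Lambda$, and therefore
$$\tfrac12\big(\Psi(s)-\Psi(-s)\big)\to-\Lambda\qquad\text{as }s\downarrow0. \tag{9}$$
On the other hand, (8) gives
$$\partial_sh=\partial_sN^{1/p'}+b\,h_0^{1-p'}\operatorname{sgn}(s)|s|^{p'-1}\big(1+O(|s|)\big),\qquad \nabla_\eta h=\nabla_\eta N^{1/p'}+O(b|s|^{p'}).$$
The analytic function $N^{1/p'}$ contributes to $\Psi$ a Laurent series in $s$ with a pole of order at most 2. Taking odd parts, we find a constant $\omega$ such that, for $s>0$,
$$\tfrac12\big(\Psi(s)-\Psi(-s)\big)=\frac{\omega}{s}+b\kappa h_0^{1-p'}s^{p'-3}\big(1+O(s)\big)+O(s).$$
If $b>0$ then $p'\ne2$, so the first two terms have different orders and cannot cancel. A finite limit is therefore either $0$, or $b\kappa/h_0^2$ in the case $p'=3$. By (7), $-\Lambda$ is nonzero and has the sign opposite to $\kappa$. This contradicts (9) and completes the proof of Theorem 1. ∎

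### A.6. Proof of Corollary 2

By Lemma 6, a common minimizer exists if and only if $\tilde\beta(f^*)=\tilde\beta^*$. By Theorem 1, this requires $\Sigma_1=\Sigma_2=\Sigma$.

In that case the reduction in A.1 gives $m=1$, $Q=0$ and $K=[-\delta,\delta]$, and $g$ is the midpoint of the means. Orient the line so that $q$ increases. If the Bayes threshold $x$ minimizes $\tilde\beta$, then $\rho_1(x+\delta)=\rho_2(x-\delta)$. By (3), $x=g$, which means that $\pi_1=\pi_2$.

Let $\bar\Phi$ be the standard Gaussian tail, and return to the original coordinates. For balanced classes with a common covariance, Bhagoji et al. (2019, Theorem 2) prove that
$$\tilde\beta^*=\bar\Phi\Big(\min_{k\in K}|\Sigma^{-1/2}(\Delta/2-k)|\Big).$$
They use closed balls. The formula is continuous in $\varepsilon$, so it also holds for open balls.

With $n=\Sigma^{-1}\Delta$, direct computation gives $\tilde\beta(f^*)=\bar\Phi\big((n\cdot\Delta/2-h(n))/|\Sigma^{1/2}n|\big)$. For $k\in K$,
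$$n\cdot\Delta/2-h(n)\le n\cdot(\Delta/2-k)\le|\Sigma^{1/2}n|\,|\Sigma^{-1/2}(\Delta/2-k)| .$$
Both inequalities are equalities exactly when $k$ maximizes $n\cdot k$ on $K$ and $k=\theta\Delta$ with $\theta\le\frac12$. This forces $\theta=\varepsilon/\|\Delta\|_p$. Such a $k$ exists exactly when $2\varepsilon\le\|\Delta\|_p$ and $n\cdot\Delta=\|\Delta\|_p\|n\|_{p'}$. ∎

## B. Proofs for the Limits of the Trade-off

### B.1. Proof of Proposition 4

Theorem 1 gives the lower bound on $B(0)-B(t)$. For the upper bound, assume $\sigma_1<\sigma_2$ and translate so that $\{q>0\}=\{|x|<R\}$. Put $\theta=\min(\frac12,\frac R{2\varepsilon})$ and use the following radial attack.

- A class 1 point with $\max(R-\varepsilon,0)<|z|<R$ moves to radius $R+\theta(|z|-R+\varepsilon)$.
- A class 2 point with $R<|z|<R+\varepsilon$ moves to radius $R-\theta(R+\varepsilon-|z|)$.
- All other points stay fixed.

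Every displacement is shorter than $\varepsilon$, and the error of $f^*$ under this attack is exactly $\tilde\beta(f^*)$. The two radial maps are injective, have bounded images, and have Jacobians bounded away from zero. The attacked input therefore has density at most $C(\rho_1+\rho_2)$. Hence every classifier satisfies
$$\tilde\beta(f)\ge\tilde\beta(f^*)-C\,\mathbb P[f(X)\ne f^*(X)].$$
We have $|\rho_1-\rho_2|=(\rho_1+\rho_2)\tanh(|q|/2)$ and $\mathbb P[|q(X)|\le s]=O(s)$. If $\beta(f)\le\beta^*+t$, then (1) gives
$$\mathbb P[f(X)\ne f^*(X)]\le O(s)+\frac{t}{\tanh(s/2)} .$$
Taking $s=\sqrt t$ finishes the proof. ∎

### B.2. Proof of Proposition 5

**Lemma 11.** *Let $\delta:\mathbb R^2\to K$ be locally Lipschitz. Assume that:*

1. *for each $\theta\in[-1,1]$, the map $x\mapsto x+\theta\delta(x)$ is a bijection of $\mathbb R^2$ with positive Jacobian almost everywhere;*
2. *$x+\delta(x)\in E_1$ when $q(x)>0$, and $x-\delta(x)\in E_2$ when $q(x)<0$;*
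3. *with $m_1=\rho_1(x+\delta)\det(I+D\delta)$ and $m_2=\rho_2(x-\delta)\det(I-D\delta)$, the function $J=\log(m_1/m_2)$ has the sign of $q$ almost everywhere.*

*Then $\tilde\beta(f^*)=\tilde\beta^*$.*

*Proof.* Fix a classifier $f$ and $0<\theta<1$. If $f(x)=2$, then $x+\theta\delta(x)\notin E_1(f)$. If $f(x)=1$, then $x-\theta\delta(x)\notin E_2(f)$. Change variables, let $\theta\uparrow1$ and apply Fatou's lemma to get
$$\tilde\beta(f)\ge\int_{f=2}m_1+\int_{f=1}m_2\ge\int\min(m_1,m_2).$$
Assumptions 1 and 2 give $\tilde\beta(f^*)\le\int_{q\le0}m_1+\int_{q\ge0}m_2$. By assumption 3, this equals $\int\min(m_1,m_2)$. ∎

In both examples we define the densities by (2), choosing the constant so that the total mass is 1.

**Part (a).** Take $g=0$ and $q=(R^2-|x|^2)/2$, with $R\in[0.9,1.1]$ to be chosen. This gives the stated Gaussians. Put
$$\delta(x)=-\frac{\varepsilon x}{\max(|x|,1/2)} .$$
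This map is $2\varepsilon$-Lipschitz, so assumption 1 holds for small $\varepsilon$. Assumption 2 holds because $E_1=\{|x|\le R-\varepsilon\}$ and $E_2=\{|x|\ge R+\varepsilon\}$.

For $|x|<\frac12$ we have $J=q+O(\varepsilon)>0$. For $s=|x|>\frac12$, identity (3) gives
$$J=\frac{R^2-s^2}2+2\varepsilon s-\frac{\varepsilon^2}2+\log\frac{s-\varepsilon}{s+\varepsilon},$$
which is strictly decreasing in $s$ when $\varepsilon$ is small. Its value at $s=R$ is $2\varepsilon(R-1/R+O(\varepsilon))$. By the intermediate value theorem, this vanishes for some $R\in(0.9,1.1)$. For that $R$, assumption 3 holds and Lemma 11 applies.

**Part (b).** Take $q(y,\tau)=\tau-y^2/2$ and $g=(0,\zeta)$, with $\zeta>0$ to be chosen. Up to a common translation, (2) gives the stated Gaussians, and $\zeta$ determines the priors. We construct the norm by a standard shooting argument.

*Step 1: a differential equation.* For $y\ge0$, consider
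$$u'=\tanh W,\qquad v'=-yu',\qquad W=uy+v\Big(\zeta-\frac{y^2}2\Big)-\frac{u^2}4,\qquad u(0)=0,\quad v(0)=\tfrac14 .$$
Solutions are global because $|u'|<1$. We claim that for some $\zeta\in(0,9)$, both $W$ and $v$ stay positive on $[0,\infty)$.

Both are positive at 0. Suppose one of them has a first zero at $y>0$. At that point $0<u<y$, so $uy-u^2/4>\frac34uy>0$. Thus $W$ and $v$ do not vanish together.

- If $v=0$, then $W>0$, so $v'<0$.
- If $W=0$, then $\frac34uy<vy^2/2$. Also $u'=v'=0$, so $W'=u-vy<0$.

Both kinds of exit are transversal. The values of $\zeta>0$ for which $W$ vanishes first, and those for which $v$ vanishes first, therefore form disjoint open sets.

At $\zeta=0$ we have $W=-y^2/8+O(y^3)$. By continuous dependence, $W$ vanishes first for all small $\zeta>0$.

Now take $\zeta=9$. On $[0,2]$, up to the first exit, $W\ge\frac34uy+7v>0$. So $W$ cannot vanish first on this interval. Suppose that $v$ stays positive on $[0,2]$. On $[0,\frac12]$ we have $v\ge\frac18$, hence $u(\frac12)\ge\frac12\tanh\frac78>\frac13$. Then $W\ge\frac14$ on $[1,2]$, and
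$$v(2)\le\tfrac14-\tfrac32\tanh\tfrac14<0,$$
a contradiction. So $v$ vanishes first at $\zeta=9$. Since $(0,9]$ is connected, the claim follows.

Fix such a $\zeta$. Extend $u$ to an odd function and $v$ to an even function, so that the equations hold on $\mathbb R$. We have $0<u'<1$ and $0<v\le\frac14$. The function $u$ is bounded, because $\int_0^\infty yu'\,dy\le\frac14$.

*Step 2: the norm.* Put $\delta(y)=(-u(y),v(y))$. Let $K$ be the closed convex hull of all the points $\pm\delta(y)$. It is compact and symmetric with nonempty interior, so it is the unit ball of a norm.

Let $n_s=(-s,1)$. The derivative of $n_s\cdot\delta(y)$ in $y$ is $(s-y)u'(y)$. Also $-n_s\cdot\delta(y)\le n_s\cdot\delta(-y)$, because $v>0$. Hence
$$h(n_s)=n_s\cdot\delta(s).$$

*Step 3: the certificate.* Regard $\delta$ as a function of $x=(y,\tau)$. Assumption 1 of Lemma 11 holds, because $y\mapsto y-\theta u(y)$ is an increasing bijection and the Jacobian is $1-\theta u'>0$.

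For assumption 2, note that $q(z)=\min_s(n_s\cdot z+s^2/2)$. Let $x=(y,y^2/2)\in Z$ and $k\in K$. Taking $s=y$ gives
$$q(x-\delta+k)\le n_y\cdot k-h(n_y)\le0,$$
so $x-\delta\in E_2$. For fixed $s$, the derivative of $n_s\cdot(x+\delta)$ in $y$ is $(y-s)(1-u')$. Its minimum is attained at $y=s$ and equals $h(n_s)-s^2/2$. Thus $n_s\cdot(x+\delta+k)+s^2/2\ge0$ for every $s$, so $x+\delta\in E_1$. Since $q$ increases with $\tau$ and $\delta$ does not depend on $\tau$, assumption 2 follows.

Finally, (3) and the differential equation give
$$J=q+2uy+2v(\zeta-\tau)-\frac{u^2}2+\log\frac{1-u'}{1+u'}=(1-2v)\,q .$$
Since $v\le\frac14$, assumption 3 holds. Lemma 11 completes the proof. ∎
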